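# Best of Both Worlds in Every Game: Polylogarithmic Self-Play Regret with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsallis-INF has logarithmic pseudo-regret in an i.i.d. environment, and also when it duels a second copy of itself. Both are games with a pure equilibrium. We show that fast rates need no assumption on the game. We construct a $K$-armed bandit algorithm with expected regret $O(\sqrt{KT}\log T)$ against any adaptive adversary, whose independent copies have swap pseudo-regret $(\log T)^{2+o(1)}$ in *every* finite game. The game may be general-sum, may be degenerate, and may have any number of players. Each copy sees only its own noisy loss, is not told how many players there are, and shares no randomness with them. Given the adversarial guarantee, the exponent 2 is optimal. The proof rests on an existence theorem: every finite game has a correlated equilibrium in which each deviation is either strictly unprofitable or stays inside the support. Such an equilibrium generates the data needed to maintain it. Our algorithm signals through its actions and has large game-dependent constants, so it settles what is achievable but is not a practical method.

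**Keywords:** Bandits, Best of Both Worlds, Learning in Games, Correlated Equilibrium, Swap Regret

## 1. Introduction

A best-of-both-worlds bandit algorithm is safe against an adversary and learns much faster when the environment is benign (Bubeck and Slivkins, 2012). Zimmert and Seldin (2021) showed that Tsallis-INF has pseudo-regret $O(\sqrt{KT})$ against adversaries and $O(\log T)$ against i.i.d. losses. They also noticed that a benign environment can be supplied by another learner: two copies of Tsallis-INF that spar in a utility-based dueling problem have logarithmic pseudo-regret.

An i.i.d. bandit is a game with one player, and a utility-based duel is a zero-sum game with dominant actions. This suggests a general question. *In which games can adversarially robust bandit learners do much better than $\sqrt T$ against one another?*

With exact feedback on all actions, the answer is every game. This was shown for zero-sum games by Daskalakis et al. (2011) and for general games by Daskalakis et al. (2021). Anagnostides et al. (2022) obtained logarithmic swap regret. Wei and Luo (2018) obtained improved polynomial rates in zero-sum games when a player sees the exact expected loss of the action she played. All these results exploit the predictability of the feedback, which noise destroys.

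With noisy bandit feedback much less is known. Saha and Gaillard (2022) extended the sparring result to preferences with a Condorcet winner. Ito et al. (2025) proved logarithmic pseudo-regret for Tsallis-INF in zero-sum games with a unique pure equilibrium, but their bound retains a $\sqrt T$ term when the equilibrium is mixed. Ito et al. (2026) and Zhang (2026) obtain polylogarithmic bounds relative to a maximin value of a zero-sum game, which is a weaker benchmark than the best action. For general games we know of no published rate below $\sqrt T$.

Our contributions are the following.

1. We give one robust bandit algorithm whose copies have swap pseudo-regret $(\log T)^{2+o(1)}$ in every finite game (Theorem 2).
2. We show more strongly that the laws of the successive action profiles have cumulative distance $(\log T)^{2+o(1)}$ from a fixed correlated equilibrium.
3. We prove that every finite game has a *self-checking* correlated equilibrium (Theorem 3).

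| | Games | Feedback | Self-play rate |
|---|---|---|---|
| Daskalakis et al. (2021); Anagnostides et al. (2022) | all | exact, all actions | $\log^4T$; $\log T$ |
| Zimmert and Seldin (2021) | one player; utility-based duels | noisy bandit | $\log T$ |
| Ito et al. (2025) | zero-sum, unique pure equilibrium | noisy bandit | $\log T$ |
| Adversarial bandit algorithms | all | noisy bandit | $\sqrt T$ |
| **This paper** | **all** | **noisy bandit** | $(\log T)^{2+o(1)}$ |

*Table 1: Dependence on $T$ in a fixed game. The bandit rows refer to pseudo-regret.*

Several ingredients have precedents.

- A Nash equilibrium is self-checking exactly when it is quasi-strict. Such equilibria exist in all two-player games (Norde, 1999), but not in all three-player games (van Damme, 1991).
- The closest results we know for correlated equilibria are the dual reduction of Myerson (1997) and the analysis of games with a unique correlated equilibrium by Viossat (2008). Logarithmic perturbations of games go back to Harsanyi (1973).
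- Learners communicate through their actions in Hart and Mansour (2010) and Boursier and Perchet (2019).
- Keeping a strategy until a statistical test fails is the approach of Foster and Young (2006) and Bubeck and Slivkins (2012).

Section 2 defines the two regimes and Section 3 describes the algorithm. Section 4 states the results, and Section 5 applies them to duels and sequential games. Section 6 contains the proofs of the theorems, with supporting lemmas proved in the appendix. Section 7 lists open questions.

## 2. Problem Setting

In round $t$ a bandit algorithm with $K\ge2$ arms picks an arm $I_t$ and observes only its loss $y_t\in[0,1]$.

In the *adversarial regime*, $y_t=y_{t,I_t}$, where the vector $(y_{t,b})_b\in[0,1]^K$ may depend on the entire past. The regret is
$$\mathrm{Reg}_T=\max_b\sum_{t\le T}(y_t-y_{t,b}).$$
We bound its expectation, which is at least the pseudo-regret.

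In the *self-play regime* there is a finite game $G$ with $N$ players, action sets $A_i=[K_i]$, profile set $A=\prod_iA_i$, and mean losses $\ell_i:A\to[0,1]$. Each player runs an independent copy of the algorithm, whose only input is $K_i$. When the profile $a_t$ is played, player $i$ observes a loss in $[0,1]$. Its conditional mean, given $a_t$ and everything earlier (including the players' internal randomness), is $\ell_i(a_t)$. The *swap pseudo-regret* of player $i$ is
$$\overline{\mathrm{Reg}}_{i,T}=\max_{\phi:A_i\to A_i}\mathbb E\sum_{t\le T}\Big(\ell_i(a_t)-\ell_i\big(\phi(a_{t,i}),a_{t,-i}\big)\Big).$$
Restricting to constant $\phi$ gives the usual pseudo-regret.

Functions on $A$ are extended linearly to vectors in $\mathbb R^A$. A *deviation* is a triple $e=(i,a,b)$ with distinct $a,b\in A_i$. Its *gain* at $\mu\in\mathbb R^A$ is
$$g_e(\mu)=\sum_{s:\,s_i=a}\mu(s)\big(\ell_i(s)-\ell_i(b,s_{-i})\big).$$
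A distribution $\mu$ is a *correlated equilibrium* if $g_e(\mu)\le0$ for all $e$. Let $p_t$ be the law of $a_t$. For every correlated equilibrium $\mu$,
$$\overline{\mathrm{Reg}}_{i,T}\le\sum_{t\le T}\|p_t-\mu\|_1. \tag{1}$$

Player $j$ *influences* player $i\ne j$ if $\ell_i$ depends on the action of $j$. The *ancestors* of $i$ are $i$ herself and all players with a path to $i$ in this directed graph. A *component* is a strongly connected component of the graph. A component $C'\ne C$ is *upstream* of $C$ if it has a path to $C$.

## 3. The Self-Check Algorithm

### 3.1 Self-Checking Equilibria and Plans

**Definition 1.** A set $D\subseteq A$ is *closed* under $e=(i,a,b)$ if $s\in D$ and $s_i=a$ imply $(b,s_{-i})\in D$. A correlated equilibrium $\mu$ is *self-checking* if its support is closed under every deviation $e$ with $g_e(\mu)=0$.

The players implement such an equilibrium with a common signal and private randomization. A *plan* is a tuple $(D,E,\eta,v)$, where

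- $E$ is a set of deviations;
- $D\subseteq A$ is nonempty and closed under each deviation in $E$;
- $\eta\in(0,1)$ and $v\in\mathbb R^D$ are rational.

The set of plans is countable and depends only on the action sets. For each list of action sets we fix an enumeration of it.

Let $B_i(a)$ consist of $a$ and all actions reachable from $a$ by a chain of deviations of player $i$ in $E$. On *signal* $s\in D$, the plan tells player $i$ to draw from
$$x_i(s)=(1-\eta)\,\mathbf e_{s_i}+\eta\,\mathrm{Unif}\big(B_i(s_i)\big),$$
where $\mathbf e_{s_i}$ is the point mass at $s_i$. Write $x(s)=\bigotimes_ix_i(s)$. By closure, $x(s)$ is supported in $D$.

Given a game, let $M(e,s)=g_e(x(s))$, and let $Q$ be the submatrix of $M$ with rows in $E$. Let $\Pi$ be the orthogonal projector onto $\ker Q\subseteq\mathbb R^D$. The plan is *valid* if
$$\Pi v>0\ \text{ entrywise},\qquad (M\Pi v)_e<0\ \text{ for all } e\notin E .$$
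The *weights* of a valid plan are $\nu=\Pi v/\langle\mathbf 1,\Pi v\rangle$, and its *outcome* is $\sum_s\nu(s)x(s)$. The outcome is a correlated equilibrium, with zero gain on $E$ and negative gain elsewhere.

The players only have an estimate $\hat Q$ of $Q$. For an integer $h$, let $\Pi_h(\hat Q)$ be the orthogonal projector onto the span of the eigenvectors of $\hat Q^\top\hat Q$ with eigenvalue below $h^{-2}$. The estimated weights are
$$\mathrm{wt}_h(\hat Q)=\frac{\Pi_h(\hat Q)v}{\langle\mathbf 1,\Pi_h(\hat Q)v\rangle}. \tag{2}$$

### 3.2 The Algorithm

We first describe a version with horizon $T\ge2$ and an integer parameter $h\ge2$. Let
$$L=\lceil10\log T\rceil,\qquad n_k=2^kh^4L,\qquad \gamma_k=2^{-k}h^{-2},\qquad \delta_k=2^{-k/2}h^{-2}=\sqrt{L/n_k}.$$

Two routines are specified in Section 3.3. **Handshake** gives a player a random name, the names of those who influence her, and a *table* that estimates her loss function. **Broadcast** delivers to her one packet from each of her ancestors.

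A player who *raises an alarm* abandons the algorithm and runs Exp3-IX (Neu, 2015) until round $T$. She raises an alarm at once if $K>h$. She also does so whenever an instruction cannot be carried out, for example if packets are malformed, no plan is accepted, or the weights are not positive.

> **Algorithm 1: Self-Check$(T,h)$, for a player $i$ in component $C$**
>
> 1. Run Handshake. Draw a *row number* uniformly from $[T^4]$.
> 2. For $k=0,1,2,\dots$:
>    - **(a)** Draw a *shift* uniformly from $\mathbb Z_T$. Broadcast a packet with your name and shift. If $k=0$, add $K_i$, your row number, your table and the names of those who influence you. If $k\ge1$, add your rows of $\hat Q_{C,k-1}$.
>    - **(b)** If $k=0$, choose a plan for $C$ and weights $\nu_{C,0}$. Otherwise set $\nu_{C,k}=\mathrm{wt}_h(\hat Q_{C,k-1})$.
>    - **(c)** Play *block $k$*, which has $n_k$ rounds. In round $t$, compute the signal $s_t$, draw $I_t$ from $w_t=(1-\gamma_k)x_i(s_t)+\gamma_k\mathrm{Unif}(A_i)$, and apply test (5).
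>    - **(d)** Compute your rows of $\hat Q_{C,k}$ by (4).

**Choosing the plan.** The player orders her ancestors by name and treats their components one at a time, upstream first. For a component $C$ she forms an estimated game among its members. Its losses come from the tables, with the upstream components independently following the plans and weights already chosen for them.

For each of the first $h$ plans she computes the matrices $\hat M,\hat Q$ in this game. She accepts the first plan that satisfies
$$\Pi_h(\hat Q)v\ge 1/h\ \text{ entrywise},\qquad \big(\hat M\,\Pi_h(\hat Q)v\big)_e\le-1/h\ \text{ for all } e\notin E, \tag{3}$$
and sets $\nu_{C,0}=\mathrm{wt}_h(\hat Q)$. This computation is deterministic and uses only packets from the ancestors of $C$. All players who perform it on the same packets therefore agree.

**Signals.** The algorithm contains a fixed array $U\in\mathbb Z_T^{T^4\times T}$, the lexicographically first one satisfying Lemma 12. The *leader* of $C$ is its member with the smallest name. Split $\mathbb Z_T$ by a fixed rule into consecutive intervals indexed by $s\in D$, with sizes within 1 of $T\nu_{C,k}(s)$. The signal $s_t$ is the index of the interval containing
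$$U(\text{leader's row number},\,t)+\text{leader's shift}\pmod T .$$
The random shift makes each value uniform, as in Cranley and Patterson (1976).

**Estimates.** Let $\hat y_{t,b}=y_t\mathbb 1\{I_t=b\}/w_t(b)$. For $e=(i,a,b)\in E$ and $s\in D$, player $i$ computes
$$\hat Q_{C,k}(e,s)=\frac{x_i(s)(a)}{n_k\,\nu_{C,k}(s)}\sum_{t\in\text{block }k}\mathbb 1\{s_t=s\}\,(\hat y_{t,a}-\hat y_{t,b}), \tag{4}$$
rounded to a multiple of $1/T$.

**The test.** Let $q_k(b)\ge\gamma_k/K$ be the smallest probability of playing $b$ in block $k$, over all signals. Let $W_k(b)=\sum_{j\le k}2\sqrt{n_jL/q_j(b)}$. After each round of block $k$, the player raises an alarm if for some $b$
$$\sum_{t}(y_t-\hat y_{t,b})+W_k(b)>h^2\sqrt{n_kL}, \tag{5}$$
where the sum runs over all block rounds so far.

**Anytime version.** For $j=1,2,\dots$ we run Self-Check$(T_j,h_j)$ afresh for $T_j=2^{2^j}$ rounds. The sequence $h_j$ is fixed in advance and tends to infinity slowly.

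### 3.3 Implementation of Handshake and Broadcast

A *name* is a sequence of $L$ independent uniform *labels* from $[h]$. Below, an instruction to play $c\in[h]$ means playing $\min\{c,K_i\}$.

A *call at position $r\in[L]$* lets every player send one bit, using the $r$-th label of her name. For each triple $(u,c,b)\in[h]\times[h]^h\times[h]$ there are two segments of $h^4$ rounds.

- In the first segment, a player with label $u'$ plays $c_{u'}$.
- The second segment is the same, except that a player with label $u$ and bit 1 plays $b$.

A player *reads 1 from label $u$* if, for some $(c,b)$, her average losses in the two segments differ by more than $1/h$. Otherwise she reads 0. She ignores her own label.

Fix a binary code of length $4hL$ and minimum distance greater than $4hL/5$ that contains the zero word and $2^{hL}$ other words. It exists by the Gilbert–Varshamov bound. The zero word stands for silence. A *transmission* sends one codeword per player in $4hL$ calls, and receivers decode to the nearest codeword.

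**Handshake** has two parts.

1. For each $r\in[L]$, every player transmits her name and number of actions, with all calls at position $r$. Each $r$ gives a receiver a set of decoded non-silent messages. She keeps the set that occurs for most $r$.
2. For each $r\in[L]$ and $c\in[h]^h$, a player whose $r$-th label is $u$ plays $c_u$ for $h^4$ rounds. She keeps the positions $r$ at which she and those who influence her have distinct labels. Her table lists her average loss for each profile of these players, rounded to a multiple of $1/T$.

**Broadcast** consists of $h$ transmissions, in each of which a player sends all packets she holds. The calls of a transmission cycle through the positions $1,\dots,L$. A receiver knows the names of those who influence her, so she knows which labels to read in each call.

A call lasts $2h^{h+6}$ rounds, and at most $L$ broadcasts start within $T$ rounds. Before an alarm, the number of rounds outside the blocks is therefore at most
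$$H(h)L^2,\qquad\text{where } H(h)=17h^{h+8}. \tag{6}$$

## 4. Main Results

### 4.1 Regret of Self-Check

**Theorem 2.** *Let $\omega$ be any positive nondecreasing function with $\omega(T)\to\infty$. For a suitable sequence $(h_j)$, the anytime version of Self-Check has both of the following properties for all $T\ge2$.*

1. *Against every adaptive adversary, $\mathbb E[\mathrm{Reg}_T]=O(\sqrt{KT}\log T)$, with a universal constant.*
2. *For every finite game $G$ there are a correlated equilibrium $\mu^*$ and a constant $c_G$ such that, in self-play, every player $i$ satisfies*
$$\overline{\mathrm{Reg}}_{i,T}\le\sum_{t\le T}\|p_t-\mu^*\|_1\le\omega(T)\log^2T+c_G .$$

The proof is in Section 6. Three remarks delimit the result.

*The exponent.* Any algorithm with property 1 has pseudo-regret $\Omega(\log^2T)$ in some one-player game. This is due to Auer and Chiang (2016), and Appendix A gives the argument in the form we need. Property 2 is thus optimal up to the arbitrarily slow factor $\omega$. Tsallis-INF escapes this lower bound because it controls only the pseudo-regret against adaptive adversaries.

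*The constant.* No bound of this order can hold uniformly over games, since a one-player game with gap $T^{-1/2}$ forces pseudo-regret of order $\sqrt T$. We do not give an explicit bound on $c_G$.

*The notion of regret.* Like the bandit results in Table 1, property 2 concerns pseudo-regret. Around a mixed equilibrium, the regret of a single run still fluctuates on the scale $\sqrt T$.

### 4.2 Existence of Self-Checking Equilibria

**Theorem 3.** *Every finite game has a self-checking correlated equilibrium.*

Correlation is essential here. Take three players with actions $\{0,1\}$ and, with indices modulo 3,
$$\ell_i(s)=\tfrac13\big(1+s_i(2s_{i+1}-s_{i-1})\big).$$
In a Nash equilibrium, let $\pi_i$ be the probability that player $i$ plays 1. Then $\pi_i(2\pi_{i+1}-\pi_{i-1})\le0$. Summing over $i$ gives $\sum_i\pi_i\pi_{i+1}\le0$, so at most one $\pi_i$ is positive. If one is, player $i+1$ strictly prefers action 1, a contradiction.

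The only Nash equilibrium is therefore $000$. Every switch to action 1 has zero gain and leaves the support, so it is not self-checking. The uniform distribution on $\{000,100,010,001\}$ is self-checking: a switch from 0 to 1 has gain $-1/12$, and a switch from 1 to 0 has zero gain and leads to $000$.

### 4.3 Intuition

After $n$ samples, a mixed equilibrium is known only to accuracy $n^{-1/2}$. However, gains are linear in the law of play, so pseudo-regret depends only on the *bias* of the estimated equilibrium. A smooth function of an unbiased estimate has bias of order $1/n$. Playing it for $n$ more rounds costs a constant.

The difficulty is to obtain the $n$ samples without paying for them. Suppose a deviation has zero gain and leads to a profile that is never played. A robust player must rule out that its gain is well above $n^{-1/2}$, and this takes of order $n$ visits to that profile. Those visits can cause other players linear regret. In a self-checking equilibrium, all such profiles are visited in the course of equilibrium play. Every other deviation loses a constant, so logarithmically many samples per block suffice for it.

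To find such an equilibrium, we give all players a common bonus for rarely visited profiles. Let $z(s)$ be the number of visits to $s$ out of $n$. The bonus $z(s)^{-1/2}$, which corresponds to the power $\alpha=1/2$ in Tsallis-INF, can add $\sqrt n$ to a cumulative gain. The bonus $1/z(s)$, which corresponds to $\alpha=0$, adds only a constant. A constant can be removed by projection without losing any frequently visited profile.

## 5. Dueling Bandits and Sequential Games

Let $P(a,b)=1-P(b,a)$ be the probability that arm $a$ beats arm $b$. In Sparring (Ailon et al., 2014), two bandit algorithms choose arms $I_t$ and $J_t$, and the loser of the duel has loss 1. Their instantaneous regrets against an arm $b$ add up to $P(b,I_t)+P(b,J_t)-1$. Theorem 2 therefore gives the following.

**Corollary 4.** *For every preference matrix $P$, with or without a Condorcet winner, Sparring with two copies of Self-Check satisfies*
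$$\max_b\ \mathbb E\sum_{t\le T}\big(P(b,I_t)+P(b,J_t)-1\big)\le2\omega(T)\log^2T+O(1).$$

Theorem 2 allows arbitrary bounded noise and needs no genericity. It thus also covers finite extensive-form games and finite episodic Markov games, whose normal forms typically have many ties. The arms are the pure strategies, and a player observes only her normalized total loss in each episode.

## 6. Proofs

We first prove Theorem 3. We then state the lemmas about Self-Check$(T,h)$, which are proved in Appendix C, and deduce Theorem 2.

### 6.1 Proof of Theorem 3

Fix an integer $n\ge1$. For a distribution $\mu$ on $A$, consider the game with losses
$$\ell_i(s)-\frac1{n\mu(s)+1}.$$
Its set of correlated equilibria is nonempty, compact and convex. As a correspondence in $\mu$, this set has a closed graph. By Kakutani's theorem, some $\mu_n$ is a correlated equilibrium of the game it defines.

Put $z_n=n\mu_n$. For $e=(i,a,b)$, the equilibrium condition gives
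$$g_e(z_n)\le\sum_{s:\,s_i=a}\left(\frac{z_n(s)}{z_n(s)+1}-\frac{z_n(s)}{z_n(b,s_{-i})+1}\right)\le|A|-\sum_{s:\,s_i=a}\frac{z_n(s)}{z_n(b,s_{-i})+1}. \tag{7}$$

Pass to a subsequence along which every $z_n(s)$ and every $g_e(z_n)$ converges in $[-\infty,\infty]$. Define
$$D=\{s:z_n(s)\to\infty\},\qquad E=\{e:g_e(z_n)\text{ is bounded}\}.$$
The set $D$ is nonempty because $z_n$ has total mass $n$. By (7), $g_e(z_n)\to-\infty$ for $e\notin E$. For $e\in E$, each ratio in the last sum of (7) is bounded. Hence $D$ is closed under every $e\in E$.

Consider the linear subspace
$$V=\{z\in\mathbb R^A:\ z(s)=0\text{ for }s\notin D,\ \ g_e(z)=0\text{ for }e\in E\}.$$
The finitely many linear functionals defining $V$ are bounded along $(z_n)$. So $z_n$ stays at bounded distance from its orthogonal projection $z_n'$ onto $V$. It follows that $z_n'(s)\to\infty$ for $s\in D$, and $g_e(z_n')\to-\infty$ for $e\notin E$.

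For large $n$, normalize $z_n'$ to a distribution. It has support $D$, zero gain on $E$, and negative gain elsewhere. It is therefore a self-checking correlated equilibrium. ∎

### 6.2 Key Lemmas

In Lemmas 5–9 the game $G$ is fixed and $h\ge h_0(G)$ is sufficiently large. Constants in $O(\cdot)$ depend on $G$ only. We also assume $T\ge h^4L$, so that $1/T\le\gamma_k$ for every block that starts.

**Lemma 5.** *With probability $1-O(T^{-3})$, the following hold for as long as nobody raises an alarm.*

- *Names and row numbers are distinct.*
- *Handshake gives each player the names and action counts of exactly those who influence her, and a table with error at most $2h^{-2}$.*
- *Every Broadcast of packets with $O(L\log h)$ bits gives each player exactly the packets of her ancestors.*

**Lemma 6.** *Every finite game has a valid plan.*

Fix an order of the players. We define a *target plan* for each component, upstream first. Let $G_C$ be the game among the members of $C$ when each upstream component $C'$ independently plays $\mu_{C'}$. The target plan of $C$ is the first valid plan of $G_C$. Let $Q_C$, $\nu_C$ and $\mu_C$ be its matrix, weights and outcome.

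The losses in $C$ depend only on $C$ and its upstream components. Hence $\mu=\bigotimes_C\mu_C$ is a correlated equilibrium of $G$.

**Lemma 7.** *Suppose the names induce the fixed order, the tables have error at most $2h^{-2}$, and communication succeeds.*

1. *The players choose the target plans, and $\|\nu_{C,0}-\nu_C\|=O(h^{-2})$.*
2. *There is a smooth map $F_C$, defined near $Q_C$ and independent of $h$, with $F_C(Q_C)=\nu_C$. For any constant $c$ and all large $h$, it agrees with $\mathrm{wt}_h$ on $\{\hat Q:\|\hat Q-Q_C\|\le ch^{-2}\}$.*

Conditioning on the absence of later failures could introduce bias, so we work with an *ideal process*. Condition on an outcome of step 1 of Algorithm 1 with the following properties: the first two items of Lemma 5 hold, and all players have distinct labels in at least $19L/20$ positions. Then continue the algorithm with three changes.

- Every transmission is decoded correctly.
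- Alarms are ignored.
- If $\|\hat Q_{C,k}-Q_C\|>c_C\delta_k$, then $\nu_{C,k+1}$ is *reset* to $\nu_C$.

**Lemma 8.** *The constants $c_C$ can be chosen so that, in the ideal process, a reset occurs with probability $O(T^{-3})$, and for all $C$ and $k$,*
$$\|\nu_{C,k}-\nu_C\|=O(\delta_k)\ \text{ surely},\qquad\|\mathbb E\,\nu_{C,k}-\nu_C\|=O(\gamma_k).$$

**Lemma 9.** *In the ideal process, inequality (5) ever holds with probability $O(T^{-3})$.*

The last lemma holds for all $h,T\ge2$, with a universal constant.

**Lemma 10.** *Against any adaptive adversary, with probability at least $1-1/T$, Self-Check$(T,h)$ satisfies*
$$\mathrm{Reg}_t=O\big(h^2\sqrt{tL}+L\sqrt{Kt}+H(h)L^2\big)\qquad\text{for all }t\le T.$$

### 6.3 Proof of Theorem 2

**Self-play with a fixed horizon.** Let $\mu^*$ be the average of the equilibria $\mu$ over the $N!$ orders of the players. It is a correlated equilibrium by convexity. We claim that for $h\ge h_0(G)$,
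$$\sum_{t\le T}\|p_t-\mu^*\|_1\le3H(h)L^2. \tag{8}$$
This is trivial if $T<h^4L$, so assume otherwise.

Consider a round $t$ of block $k$ in the ideal process. Condition on the history just before the shifts for that block are drawn, which determines all $\nu_{C,k}$. The leaders' shifts are independent and uniform. The signals of the components in round $t$ are therefore independent, with laws within $O(1/T)$ of $\nu_{C,k}$. Writing $x_C(s)$ for the product distribution in the plan of $C$, the conditional law of $a_t$ is
$$\bigotimes_C\Big(\sum_s\nu_{C,k}(s)\,x_C(s)\Big)+O(\gamma_k).$$

Expand this product around $(\nu_C)_C$ and take expectations. The constant term is $\mu$. By Lemma 8, the linear terms contribute $O(\gamma_k)$, and the others contribute $O(\delta_k^2)=O(\gamma_k)$. So the law of $a_t$ is within $O(\gamma_k)$ of $\mu$. There are at most $L$ blocks and $n_k\gamma_k=h^2L$, so these errors sum to $O(h^2L^2)$.

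Run the actual and ideal processes with the same randomness. By Lemmas 5 and 7–9, step 1 has the required outcome and the two processes coincide, except with probability $O(T^{-3})$. The names are i.i.d., so their order is uniform up to an error of the same size. Hence the block rounds contribute $O(h^2L^2)$ to the left side of (8). By (6), the other rounds contribute at most $2H(h)L^2$. For large $h$ this proves (8).

**Removing the horizon.** Let $L_j=\lceil10\log T_j\rceil$, and suppose that round $T$ falls in the $j$-th run. Then $T\ge T_{j-1}=\sqrt{T_j}$, so
$$\sum_{j'\le j}L_{j'}^2\le c\log^2T$$
for a universal constant $c$. Choose $h_j\ge2$ nondecreasing and unbounded, growing so slowly that

- $H(h_j)\le H(2)+j$ for all $j$;
- $3cH(h_j)\le\omega(T_{j-1})$ for all large $j$.

Only finitely many runs have $h_j<h_0(G)$ or violate the second condition. They contribute a constant $c_G$. Summing (8) over the remaining runs and applying (1) proves property 2.

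**The adversarial regime.** The regret is at most the sum of the regrets of the runs. In each run, the failure event of Lemma 10 adds at most 1 in expectation. Our choice of $h_j$ gives $h_j^4=O(L_j)$. The expected regret is therefore
$$O\Big(\sum_{j'\le j}\big(L_{j'}\sqrt{K\min\{T,T_{j'}\}}+j'L_{j'}^2\big)\Big)=O(\sqrt{KT}\log T).\qquad∎$$

## 7. Discussion

Polylogarithmic pseudo-regret among robust bandit learners does not depend on a pure equilibrium, on zero-sum structure, or on genericity. It is attainable in every finite game, because every game has an equilibrium whose tight incentive constraints can be estimated by playing it.

The main weakness of our construction is that the players exchange estimates through their actions. Daskalakis et al. (2011) exclude such schemes, since they make the noiseless problem easy. With noise, communication alone does not solve the problem: even a central planner faces the sampling difficulty of Section 4.3. Still, we do not know whether a simple mirror descent rule can match Theorem 2.

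Two quantitative questions also remain. One is whether $O(\log T)$ is possible in every game when only the adversarial pseudo-regret must be $O(\sqrt{KT})$. The other is whether $c_G$ can be replaced by a polynomial in the size of the game and a natural condition number.

## Appendix A. The Lower Bound

The following argument is that of Auer and Chiang (2016).

**Proposition 11.** *Consider the one-player game in which arm 1 has loss $1/2$ and arm 2 has Bernoulli$(3/4)$ losses. Every anytime algorithm with property 1 of Theorem 2 has pseudo-regret at least $(\log T)^2/800$ in this game for all large $T$.*

**Proof.** Suppose this fails for some large $T$. Then arm 2 is pulled at most $(\log T)^2/200$ times in expectation. Let $t_j=4^j\lceil T^{3/4}\rceil$. At least $(\log T)/6$ of the intervals $(t_j,t_{j+1}]$ lie in $[1,T]$. By Markov's inequality, one of them contains fewer than $u=\lceil0.06\log T\rceil$ pulls of arm 2 with probability at least $1/2$. Call this event $\mathcal A$.

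Let the adversary follow the game until $t_j$. It then gives arm 2 Bernoulli$(1/4)$ losses until that arm has been pulled $u$ more times. Afterwards it gives both arms loss $1/2$.

The expected regret against arm 1 is at least $-u/4$. Each pull changes the likelihood by a factor of at most 3, so $\mathcal A$ now has probability at least $3^{-u}/2\ge T^{-0.066}/6$. On $\mathcal A$, arm 2 beats arm 1 by at least $t_j/4$ at time $t_{j+1}$, outside an event of probability $e^{-t_j/32}$. Thus
$$\mathbb E[\mathrm{Reg}_{t_{j+1}}]\ge-\frac u4+\Big(\frac{T^{-0.066}}6-e^{-t_j/32}\Big)\frac{t_j}4\ge t_j^{0.9},$$
which contradicts property 1. ∎

## Appendix B. Technical Lemmas

**Lemma 12.** *There is an array $U\in\mathbb Z_T^{T^4\times T}$ with the following property. For every $r\ge1$, all distinct rows $m_1,\dots,m_r$, all cyclic intervals $J_1,\dots,J_r\subseteq\mathbb Z_T$, and every interval $I\subseteq[T]$,*
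$$\Big|\#\{t\in I:U(m_c,t)\in J_c\text{ for all }c\}-|I|\prod_c\frac{|J_c|}T\Big|\le\sqrt{r|I|L}.$$

**Proof.** Draw the entries independently and uniformly. By Hoeffding's inequality, each condition fails with probability at most $2e^{-2rL}\le2T^{-20r}$. For each $r$ there are at most $T^{9r}$ conditions, and $\sum_{r\ge1}2T^{-11r}<1$. ∎

**Lemma 13.** *Let $Z_1,\dots,Z_n$ be adapted, with $|Z_t|\le1/q$ and $\mathbb E_{t-1}Z_t^2\le1/q$, where $nq\ge L$. With probability at least $1-2e^{-L}$,*
$$\max_{m\le n}\Big|\sum_{t\le m}(Z_t-\mathbb E_{t-1}Z_t)\Big|\le2\sqrt{nL/q}.$$

**Proof.** Let $\lambda=\sqrt{Lq/n}\le q$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes
$$\exp\Big(\pm\lambda\sum_{t\le m}(Z_t-\mathbb E_{t-1}Z_t)-\lambda^2m/q\Big)$$
are supermartingales. Ville's inequality bounds the deviation by $L/\lambda+\lambda n/q=2\sqrt{nL/q}$. ∎

We apply this to $Z_t=y_t-\hat y_{t,b}$ in block $k$. Here $|Z_t|\le1/w_t(b)$ and $\mathbb E_{t-1}Z_t^2\le1/w_t(b)$. When $K\le h$ we also have $n_kq_k(b)\ge h^2L/K\ge L$. So with probability at least $1-2KLe^{-L}$, for every $b$ and after every round of every block $k$,
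$$\Big|\sum_t\big(y_t-\hat y_{t,b}-\mathbb E_{t-1}[y_t-\hat y_{t,b}]\big)\Big|\le W_k(b), \tag{9}$$
where the sum runs over the block rounds so far. The same statement holds with $\hat y_{t,b}$ in place of $y_t-\hat y_{t,b}$.

## Appendix C. Support Lemmas for Section 6

### C.1 Communication

**Proof of Lemma 5.** Call a position *clean* if all players have distinct labels there. Positions fail to be clean independently, each with probability at most $N^2/h$. More than $L/20$ of them fail with probability at most $2^L(N^2/h)^{L/20}\le e^{-L}$. One clean position already makes the names distinct. Row numbers collide with probability at most $N^2/T^4$.

Call a call *accurate* if, in each segment, each player's average loss is within $1/(2h)$ of its mean. By the Azuma–Hoeffding inequality, a call is inaccurate with conditional probability at most
$$\epsilon_h=4Nh^{h+2}e^{-h^2/2},$$
which tends to 0 as $h\to\infty$. In one transmission, more than a twentieth of the calls are inaccurate with probability at most $2^{4hL}\epsilon_h^{hL/5}\le e^{-L}$. There are at most $T$ transmissions.

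Take $h\ge\max\{N,\max_iK_i\}$ so large that every nonzero difference between two values of any $\ell_i$ exceeds $2/h$. Consider an accurate call at a clean position. Every profile and every unilateral change occurs among its triples. A player therefore reads 1 from label $u$ exactly when the label belongs to someone who influences her and sends 1.

In a Handshake transmission at a clean position, at most a twentieth of the bits are misread. In a Broadcast transmission, at most a tenth are. The code corrects both. Most positions are clean, so the majority in Handshake gives the correct set.

Each table entry averages at least $0.95h^4L$ observations with the correct mean. Its error before rounding exceeds $h^{-2}$ with probability at most $2e^{-L}$, and rounding adds at most $1/T\le h^{-2}$.

Finally, $N$ packets of $O(L\log h)$ bits fit in $hL$ bits for large $h$. Each transmission moves the packets one step along the influence graph, so $h$ transmissions suffice. ∎

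### C.2 Plans

**Proof of Lemma 6.** Let $\mu$ be given by Theorem 3. Let $D$ be its support and $E=\{e:g_e(\mu)=0\}$. The square matrix $X$ with columns $x(s)\in\mathbb R^D$, $s\in D$, tends to the identity as $\eta\to0$. For a small rational $\eta$, the vector $\nu=X^{-1}\mu$ is therefore positive.

By linearity, $(M\nu)_e=g_e(\mu)$. Hence $\Pi\nu=\nu$, and $(M\nu)_e<0$ for $e\notin E$. The inequalities defining validity are strict, so they hold for every rational $v$ close enough to $\nu$. ∎

**Proof of Lemma 7.** Fix any plan of $G_C$, with matrices $M$ and $Q$. Let $\sigma$ be the smallest nonzero singular value of $Q$, with $\sigma=1$ if there is none.

Suppose $\|\hat Q-Q\|<\sigma/3$ in operator norm. By Weyl's inequality, each eigenvalue of $\hat Q^\top\hat Q$ is either at most $\|\hat Q-Q\|^2<\sigma^2/9$ or at least $4\sigma^2/9$. The projector for the first group is
$$P(\hat Q)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\sigma^2/4}(\zeta-\hat Q^\top\hat Q)^{-1}\,d\zeta .$$
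It is smooth in $\hat Q$, and $P(Q)=\Pi$. If $\|\hat Q-Q\|\le ch^{-2}$ and $h$ is large, the threshold $h^{-2}$ separates the two groups, so $\Pi_h(\hat Q)=P(\hat Q)$. For the target plan, set
$$F_C(\hat Q)=\frac{P(\hat Q)v}{\langle\mathbf 1,P(\hat Q)v\rangle}.$$
This proves part 2.

We prove part 1 by induction over components, upstream first. By the induction hypothesis and the accuracy of the tables, the estimated game of $C$ is within $O(h^{-2})$ of $G_C$. Consider the finitely many plans up to and including the target plan. For each, the quantities in (3) are within $O(h^{-2})$ of $\Pi v$ and $M\Pi v$.

An invalid plan has an entry of $\Pi v$ that is at most 0, or an entry of $M\Pi v$ outside $E$ that is at least 0. It fails (3) for large $h$, because $h^{-2}=o(1/h)$. The target plan satisfies its inequalities with a fixed positive margin, so it passes. Part 2 then gives $\|\nu_{C,0}-\nu_C\|=O(h^{-2})$. ∎

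### C.3 Controlling the Bias

Write $\boldsymbol\nu_k=(\nu_{C,k})_C$. For a tuple of signals $\mathbf s=(s_C)_C$, let $\boldsymbol\nu_k(\mathbf s)=\prod_C\nu_{C,k}(s_C)$. For an interval $I$ within block $k$, let $N_I(\mathbf s)$ count the rounds in $I$ with signals $\mathbf s$. Let $\mathcal F_k$ be the history just before the shifts for block $k$ are drawn.

A shifted interval is a cyclic interval, and the leaders have distinct row numbers. Lemma 12 and the uniformity of the shifts give, respectively,
$$N_I(\mathbf s)=|I|\,\boldsymbol\nu_k(\mathbf s)+O(\sqrt{|I|L})\ \text{ surely},\qquad \mathbb E[N_I(\mathbf s)\mid\mathcal F_k]=|I|\,\boldsymbol\nu_k(\mathbf s)+O(1). \tag{10}$$

**Proof of Lemma 8.** For any fixed constants $c_C$ and large $h$, Lemma 7 and the reset rule give $\|\nu_{C,k}-\nu_C\|=O((1+c_C)\delta_k)$ surely. In particular, $\nu_{C,k}\ge\nu_C/2$ entrywise.

Let $Q_C[\boldsymbol\nu_k]$ be the matrix of the target plan of $C$ when the upstream components use the weights $\boldsymbol\nu_k$. It is a polynomial in the *upstream* weights only, and it equals $Q_C$ at the target weights.

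Consider the entry (4) for $e=(i,a,b)\in E$ and $s\in D$. If $x_i(s)(a)=0$, both the estimate and the true entry vanish. Otherwise $a\in B_i(s_i)$, and so $b\in B_i(s_i)$ because $e\in E$. Both actions then have probability at least $\eta/(2K_i)$ on signal $s$. The summands in (4) are therefore $O(1)$, and so is $\hat Q_{C,k}$.

In a round with signals $\mathbf s$, let $x_{-i}(\mathbf s)$ be the product distribution that the plans prescribe for the other players. Then
$$\mathbb E_{t-1}[\hat y_{t,a}-\hat y_{t,b}]=\ell_i(a,x_{-i}(\mathbf s))-\ell_i(b,x_{-i}(\mathbf s))+O(\gamma_k).$$
Insert the main term into (4), and replace each count $N_I(\mathbf s)$ by $n_k\boldsymbol\nu_k(\mathbf s)$. The factor $\nu_{C,k}(s)$ cancels, and the weights of the other components that are not upstream sum to one. The result is exactly $Q_C[\boldsymbol\nu_k](e,s)$. By (10) and Azuma's inequality,
$$\|\hat Q_{C,k}-Q_C[\boldsymbol\nu_k]\|=O(\delta_k)\quad\text{with probability }1-O(e^{-L}), \tag{11}$$
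$$\mathbb E[\hat Q_{C,k}\mid\mathcal F_k]=Q_C[\boldsymbol\nu_k]+O(\gamma_k). \tag{12}$$
The constants in (11) and (12) do not depend on the $c_C$.

*Resets.* We have $\|Q_C[\boldsymbol\nu_k]-Q_C\|=O(\delta_k)$, with a constant that depends on $c_{C'}$ only for upstream $C'$. We can therefore choose the $c_C$ upstream first, so that the event in (11) excludes a reset. A union bound over blocks bounds the probability of a reset by $O(Le^{-L})=O(T^{-3})$.

*Bias.* Let $\beta_{C,k}=\|\mathbb E\nu_{C,k}-\nu_C\|$. Expanding the polynomial in (12) gives
$$\|\mathbb E\hat Q_{C,k}-Q_C\|=O\Big(\sum_{C'\text{ upstream}}\beta_{C',k}+\delta_k^2+\gamma_k\Big).$$
When there is no reset, Taylor's theorem gives
$$\nu_{C,k+1}=\nu_C+F_C'(Q_C)(\hat Q_{C,k}-Q_C)+O(\delta_k^2).$$
When there is a reset, the same identity holds with error $O(1)$. Take expectations and use $\delta_k^2\le\gamma_k$ and $1/T\le\gamma_k$. This yields
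$$\beta_{C,k+1}=O\Big(\gamma_k+\sum_{C'\text{ upstream}}\beta_{C',k}\Big).$$
Moreover $\beta_{C,0}=O(h^{-2})=O(\gamma_0)$ and $\gamma_k=2\gamma_{k+1}$. The right side does not involve $C$ itself. Induction over the at most $N$ components therefore gives $\beta_{C,k}=O(\gamma_k)$, uniformly in $k$. ∎

### C.4 The Test

**Proof of Lemma 9.** Fix a player $i$ and an action $b$, and let
$$r=\ell_i(\mu)-\ell_i(b,\mu_{-i})=\sum_{a\ne b}g_{(i,a,b)}(\mu)\le0.$$
Suppose $m$ block rounds have been played, the last one in block $k$. By (10) and Lemma 8, the conditional means of $y_t-\hat y_{t,b}$ sum to
$$mr+O\Big(\sum_{j\le k}\big(\sqrt{n_jL}+n_j\delta_j+n_j\gamma_j\big)\Big)=mr+O(\sqrt{n_kL}).$$
On the event (9), the left side of (5) is thus at most
$$mr+O(\sqrt{n_kL})+2W_k(b).$$

*Case 1: $b\in B_i(s_i)$ for every $s\in D$.* Then $q_j(b)\ge\eta/(2K_i)$, so $W_k(b)=O(\sqrt{n_kL})$. The bound is below $h^2\sqrt{n_kL}$ for large $h$.

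*Case 2: $b\notin B_i(s_i)$ for some $s\in D$.* Then $(i,s_i,b)\notin E$, so $r$ is a negative constant. From $q_j(b)\ge\gamma_j/K_i$ we get $W_k(b)=O(n_k/h)$.

- For $k=0$, this is $O(h\sqrt{n_0L})$.
- For $k\ge1$, we have $m\ge n_k-n_0\ge n_k/2$, so $mr+2W_k(b)\le0$ for large $h$.

In both subcases the bound is below $h^2\sqrt{n_kL}$ for large $h$. The event (9) fails for some player with probability $O(Le^{-L})=O(T^{-3})$. ∎

**Proof of Lemma 10.** We may assume $K\le T$, since otherwise $\mathrm{Reg}_t\le t\le\sqrt{Kt}$.

*Before an alarm.* There are no such rounds unless $K\le h$. By (6), the rounds outside the blocks contribute at most $H(h)L^2$. In a block round, $\mathbb E_{t-1}\hat y_{t,b}=y_{t,b}$, whatever the player has decoded. By (9) applied to $\hat y_{t,b}$, with probability at least $1-2KLe^{-L}$,
$$\sum_t(y_t-y_{t,b})\le\sum_t(y_t-\hat y_{t,b})+W_k(b)$$
for all $b$ and after every round of every block $k$.

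While the test passes, the right side is at most $h^2\sqrt{n_kL}$. The round that triggers the alarm adds at most 1. If block $k$ has started by round $t$, then $n_k\le t+n_0$. The block rounds therefore contribute at most $h^2\sqrt{tL}+h^4L+1$.

*After an alarm.* We use Exp3-IX with the horizon-free tuning of Neu (2015, Theorem 1). Against an adaptive adversary, for each $t$ and $\delta$, its regret over $t$ rounds is at most
$$4\sqrt{Kt\log K}+\big(2\sqrt{Kt/\log K}+1\big)\log(2/\delta)$$
with probability at least $1-\delta$. Taking $\delta=e^{-L}$ and a union bound over $t\le T$ gives $O(L\sqrt{Kt})$.

The total failure probability is at most $(2KL+T)e^{-L}\le1/T$. ∎

## References

N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS*, 2022.

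P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis*, 13, 1976.

C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.

C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.

D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 2006.

J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2, 1973.

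S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69, 2010.

S. Ito, H. Luo, T. Tsuchiya, and Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. *COLT*, 2025.

S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.

R. B. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, 21, 1997.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

H. Norde. Bimatrix games have quasi-strict equilibria. *Mathematical Programming*, 85, 1999.

A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. *ICML*, 2022.

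E. van Damme. *Stability and Perfection of Nash Equilibria*. Springer, second edition, 1991.

Y. Viossat. Is having a unique equilibrium robust? *Journal of Mathematical Economics*, 44, 2008.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.
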